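# A Short Proof of the Stale Synchronous Parallel Bound via Pairs of Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Ho et al. for stochastic gradient descent (SGD) under the Stale Synchronous Parallel (SSP) model. Earlier analyses estimate the error in each stale read and then add up the estimates. We instead collect the total error by pairs of updates. The two possible contributions of a pair have opposite signs, so the pair can be charged once, to its earlier step size. The resulting proof needs no lemmas and no case distinctions. It keeps the original algorithm, step sizes and hypotheses, covers every run length and every staleness, and lowers the constant in the bound from 4 to 2. We also show that 2 is best possible.

## 1 Introduction

Distributed ML systems save communication by letting workers compute with out-of-date parameters. In the SSP model of Ho et al. [1], each of $P$ workers may use values that are up to $s$ clocks old. A read can then depart from sequential execution in two ways: (1) it can miss updates from slower workers, and (2) it can include updates from faster workers that are ahead of it. The main theorem of [1] says that SGD tolerates both. With $\kappa=(s+1)P$, the average regret after $T$ updates is at most $4FL\sqrt{2\kappa/T}$, where $L$ bounds gradients and $F$ bounds distances.

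The proof in [1] uses one lemma to count and locate the missing and extra updates in each read, and another to split the regret into three sums. The staleness sum is then split again, into a start-up period and a remainder. This leaves an additive term, which is absorbed by taking $T$ large. Later analyses of stale gradients [4, 5, 6] package the error differently, but they too bound it one read at a time.

We show that no bound on an individual read is needed. Our argument (1) compares each read with the sequential state *after* the corresponding update, which removes the separate squared-gradient sum, and (2) uses the symmetry of the inner product to treat missing and extra updates together, which removes the window estimates and the start-up period. Section 3 contains the entire proof. The appendix proves two supplementary results, neither of which is needed for the theorem.

## 2 Stale Synchronous Parallel Model of Computation

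Workers $p=1,\dots,P$ share a parameter with initial value $\mathbf{x}_0\in\mathbb{R}^n$. At each clock $c=1,2,\dots$, a worker reads a *view* of the parameter and uses it to compute an additive update. The model of [1] restricts these views as follows.

**SSP Condition (Bounded Staleness):** For a fixed integer $s\ge0$, the view of worker $p$ at clock $c$ is $\mathbf{x}_0$ plus the following updates, each counted once:

- all updates with clock at most $c-s-1$;
- worker $p$'s own updates with clock less than $c$;
- an arbitrary subset of the other workers' updates with clocks in $[c-s,\,c+s-1]$.

Give worker $p$ at clock $c$ the index $t=(c-1)P+p$, and write $\tilde{\mathbf{x}}_t$ and $\mathbf{u}_t$ for its view and its update, $1\le t\le T$. Set $v_{it}=1$ if $\mathbf{u}_i$ is included in $\tilde{\mathbf{x}}_t$, and $v_{it}=0$ otherwise; in particular $v_{tt}=0$. The views, and the reference states of [1], are then

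$$
\tilde{\mathbf{x}}_t=\mathbf{x}_0+\sum_i v_{it}\mathbf{u}_i,
\qquad
\mathbf{x}_t:=\mathbf{x}_0+\sum_{i\le t}\mathbf{u}_i. \tag{1}
$$

Indices at least $\kappa=(s+1)P$ apart have clocks at least $s+1$ apart, so

$$
v_{it}=1\ \text{ and }\ v_{ti}=0\qquad\text{whenever } t\ge i+\kappa. \tag{2}
$$

## 3 Theoretical Analysis of SSP

Let $D(\mathbf{x}\|\mathbf{x}')=\frac12\|\mathbf{x}-\mathbf{x}'\|^2$. Ho et al. assume a bounded diameter, $D\le F^2$, and apply this assumption to the minimizer and the reference states. We state just that part of it. At a point of non-differentiability, $\nabla f_t$ denotes any subgradient.

**Theorem 1 (SGD under SSP):** Let $f_1,\dots,f_T$ be convex with $\|\nabla f_t\|\le L$, and let $\mathbf{x}^*$ minimize $f=\frac1T\sum_t f_t$. Run SSP with

$$
\mathbf{u}_t=-\eta_t\nabla f_t(\tilde{\mathbf{x}}_t),\qquad
\eta_t=\frac{\sigma}{\sqrt t},\qquad
\sigma=\frac{F}{L\sqrt{2(s+1)P}},
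$$

and assume $D(\mathbf{x}^*\|\mathbf{x}_t)\le F^2$ for $0\le t<T$. Then, for all $s\ge0$ and $P,T\ge1$,

$$
R[\mathbf{X}]:=\frac1T\sum_{t=1}^T f_t(\tilde{\mathbf{x}}_t)-f(\mathbf{x}^*)\ \le\ 2FL\sqrt{\frac{2(s+1)P}{T}}.
$$

**Proof:** Translate so that $\mathbf{x}^*=0$, and put $\mathbf{g}_t=\nabla f_t(\tilde{\mathbf{x}}_t)$. Apply convexity, substitute (1), and collect $\langle\mathbf{g}_i,\mathbf{g}_t\rangle$ with $\langle\mathbf{g}_t,\mathbf{g}_i\rangle$:

$$
T\,R[\mathbf{X}]\le\sum_t\langle\mathbf{g}_t,\tilde{\mathbf{x}}_t\rangle
=\sum_t\langle\mathbf{g}_t,\mathbf{x}_t\rangle
+\sum_{i\le t}\big[\underbrace{\eta_i(1-v_{it})}_{t\text{ misses }i}-\underbrace{\eta_t v_{ti}}_{i\text{ sees }t}\big]\langle\mathbf{g}_i,\mathbf{g}_t\rangle. \tag{3}
$$

The bracket is a difference of two numbers in $[0,\eta_i]$, so its absolute value is at most $\eta_i$. By (2), it vanishes unless $i\le t<i+\kappa$. Hence the sum over pairs is at most

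$$
\kappa L^2\sum_{i=1}^T\eta_i\ \le\ 2\kappa L^2\sigma\sqrt T. \tag{4}
$$

For the other sum, let $D_t=\frac12\|\mathbf{x}_t\|^2$. Squaring $\mathbf{x}_{t-1}=\mathbf{x}_t+\eta_t\mathbf{g}_t$ gives $\eta_t\langle\mathbf{g}_t,\mathbf{x}_t\rangle\le D_{t-1}-D_t$. Summing by parts and using $D_T\ge 0$,

$$
\sum_t\langle\mathbf{g}_t,\mathbf{x}_t\rangle
\le\frac1\sigma\sum_t\sqrt t\,(D_{t-1}-D_t)
\le\frac1\sigma\sum_t\big(\sqrt t-\sqrt{t-1}\big)D_{t-1}
\le\frac{F^2\sqrt T}{\sigma}. \tag{5}
$$

The right sides of (4) and (5) both equal $FL\sqrt{2\kappa T}$. $\square$

This gives Theorem 1 of [1] with half its constant, and shows that the $\sigma$ chosen there exactly balances the two costs. The argument in [1] requires $\frac1{2\kappa}+\frac{\kappa}{\sqrt T}\le1$, hence $T>\kappa^2$, and its first lemma assumes $s\ge1$. Neither restriction arises here.

The bound also holds for the first $T$ reads of a longer run. Those reads may include updates with index $t>T$, which adds pairs $i\le T<t$ to (3). Their coefficients $-\eta_tv_{ti}$ have absolute value at most $\eta_i$ and vanish for $t\ge i+\kappa$, so (4) is unchanged.

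We record two further facts, with proofs in the appendix. The first says that the short argument loses nothing in the worst case.

**Proposition 2 (Sharpness):** The constant 2 in Theorem 1 cannot be replaced by a smaller absolute constant, even in one dimension.

The second covers another reading of the diameter assumption, in which it constrains only the points that workers actually see.

**Proposition 3 (Bounded Views):** In Theorem 1, replace the assumption on the reference states by $D(\mathbf{x}^*\|\tilde{\mathbf{x}}_t)\le F^2$ for $1\le t\le T$. Then $R[\mathbf{X}]\le4FL\sqrt{2(s+1)P/T}$.

## 4 Related Work and Discussion

The model, the theorem and the reference states are due to Ho et al. [1], who adapted the fixed-delay analysis of Langford et al. [2]. Inequality (5) is Zinkevich's telescoping argument [3]. Evaluating it after the update is a familiar device, in the spirit of the "be the leader" argument [12]. Splitting regret into a sequential part and a delay part is also standard. It underlies perturbed and virtual iterate analyses [6, 7], as well as reductions from delayed to immediate feedback [8, 9].

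The closest short proofs go through a bound on each read. Dai et al. [4] express the error of an SSP read through the average update norm in its window, and bound the two resulting factors in a lemma. Wei et al. [5] shorten the staleness estimate of [1], but for a value-bounded model in which an $O(t^{-1/2})$ error per read is imposed by the system. Both keep the three-term form of the original bound. Mania et al. [6] write the error of a read as a signed sum over a two-sided window, for strongly convex objectives and a constant step size. Under SSP with decreasing steps, that route requires estimating the step sizes across each window and then summing over windows. In (3), each pair already carries a bound in terms of its earlier index, and only $\sum_i\eta_i$ remains.

Pairs of gradients have appeared before in the design of adaptive methods. McMahan and Streeter [10] express the cost of delay through products of gradients that are outstanding at the same time. Hsieh et al. [11] analyze delayed dual averaging by reordering time along a dependency graph, and measure delay through pairs of gradients that do not see each other. These are the nearest precedents for (3). Both work in an order in which reads contain only earlier updates, and in such an order the SSP step sizes need not decrease. What we add is that no reordering is needed: a read of a later update enters the same coefficient as a missed update, with the opposite sign and a smaller step.

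Finally, the case $P=1$, $s=0$ of Theorem 1 is the usual regret bound for sequential gradient descent, so any proof must cover that result. In that case only the diagonal of the sum over pairs survives, and (3)–(5) become the textbook argument. The extra work for SSP consists of the bracket in (3) and the two sentences that follow it.

## References

[1] Q. Ho, J. Cipar, H. Cui, J. K. Kim, S. Lee, P. B. Gibbons, G. A. Gibson, G. R. Ganger, and E. P. Xing. More effective distributed ML via a stale synchronous parallel parameter server. *NIPS*, 2013.

[2] J. Langford, A. J. Smola, and M. Zinkevich. Slow learners are fast. *NIPS*, 2009.

[3] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[4] W. Dai, A. Kumar, J. Wei, Q. Ho, G. Gibson, and E. P. Xing. High-performance distributed ML at scale through parameter server consistency models. arXiv:1410.8043.

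[5] J. Wei, W. Dai, A. Kumar, X. Zheng, Q. Ho, and E. P. Xing. Consistent bounded-asynchronous parameter servers for distributed ML. arXiv:1312.7869.

[6] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970.

[7] K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.

[8] P. Joulani, A. György, and C. Szepesvári. Delay-tolerant online convex optimization: unified analysis and adaptive-gradient algorithms. *AAAI*, 2016.

[9] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

[10] H. B. McMahan and M. Streeter. Delay-tolerant algorithms for asynchronous distributed online learning. *NIPS*, 2014.

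[11] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. *JMLR* 23, 2022.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71, 2005.

# Appendix

## A Proof of Proposition 2

Take $F=L=1$, so that $\sigma=1/\sqrt{2\kappa}$. Let each view contain only the updates that SSP guarantees. Then no view contains a later update. For $t>\kappa$, view $t$ misses at least $m=s(P-1)$ earlier updates, and every missed update has index above $t-\kappa$.

Fix $0<\epsilon<1/10$, an integer $B>\kappa$, and an integer $N_0\ge\kappa$ with $B\eta_{N_0}\le\epsilon$. Let $N=N_0+2kB$; asymptotic notation refers to $k\to\infty$. Start at $x_0=\sqrt2-\epsilon$ and use three phases:

1. For $t\le N_0$, let $f_t=0$.
2. For $N_0<t\le N$, alternate $B$ copies of $f_t(x)=x$ with $B$ copies of $f_t(x)=-x$.
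3. For $t>N$, let $f_t(x)=|x|$, and stop at the first $T$ with $x_T\le2\epsilon$.

**Hypotheses:** Every update has size at most $\epsilon/B$, so $|\tilde x_t-x_{t-1}|\le\epsilon$. In phase 2 the block displacements alternate in sign and decrease in size, so $x_t\in[x_0-\epsilon,x_0]$. In phase 3 we have $\tilde x_t>\epsilon$ and $g_t=1$, so $T=N+O(\sqrt N)$ and $x_T>\epsilon$. Thus all states and views lie in $[0,\sqrt2]$, where $D\le1$. The linear components cancel, so $x^*=0$ and $T\,R[\mathbf{X}]=\sum_t g_t\tilde x_t$.

**Phase 2:** Consider a downward block and the upward block after it. Before the $j$-th last downward step, the state lies $j$ steps above the turning point. Before the $j$-th upward step, it lies $j-1$ smaller steps above that point. Hence $\sum g_tx_{t-1}\ge0$ over this phase.

Next, $g_t(\tilde x_t-x_{t-1})$ is the sum of $\eta_ig_ig_t$ over the missed indices $i<t$. This is at least $-\kappa\eta_{t-\kappa}$ at the first $\kappa$ positions of a block, and at least $m\eta_t$ at the others. Over any one residue class modulo $B$, the step sizes in this phase sum to $2\sigma\sqrt N/B+O(1)$. Since $m\le\kappa$, the phase contributes at least

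$$
\frac{2\sigma\sqrt N}{B}\big[(B-\kappa)m-\kappa^2\big]-O(1)
\ \ge\ \sqrt{2\kappa N}\Big(\frac m\kappa-\frac{2\kappa}{B}\Big)-O(1).
$$

**Phase 3:** Since $0<x_{t-1}-x_t\le\eta_N$, this phase contributes at least

$$
\frac1{\eta_N}\sum_{t>N}(x_{t-1}-\epsilon)(x_{t-1}-x_t)
\ \ge\ \sqrt{2\kappa N}\int_{2\epsilon}^{\sqrt2-2\epsilon}(x-\epsilon)\,dx
\ \ge\ \sqrt{2\kappa N}\,(1-5\epsilon).
$$

Together,

$$
\liminf_{k\to\infty}\frac{R[\mathbf{X}]}{\sqrt{2\kappa/T}}\ \ge\ 1+\frac{s(P-1)}{(s+1)P}-\frac{2\kappa}{B}-5\epsilon.
$$

Choosing $s$ and $P$ large, then $B$ large and $\epsilon$ small, brings the right side arbitrarily close to 2. $\square$

## B Proof of Proposition 3

Keep the notation of the proof of Theorem 1, and put $M=FL\sqrt{2\kappa T}$. It suffices to show $\sum_t\langle\mathbf{g}_t,\tilde{\mathbf{x}}_t\rangle\le4M$. Each term is at most $\sqrt2FL$, which settles the case $T\le16\kappa$.

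Suppose $T>16\kappa$, so that $a:=\sqrt2\,\kappa FL<M/4$. The first $t_0=5\kappa$ terms contribute at most $5a$.

For $t>t_0$, (2) shows that $\tilde{\mathbf{x}}_t-\mathbf{x}_{t-1}$ is a signed sum of fewer than $2\kappa$ updates, each with index above $4\kappa$. Its norm is therefore at most $2\kappa L\sigma/\sqrt{4\kappa}=F/\sqrt2$. As $\|\tilde{\mathbf{x}}_t\|\le\sqrt2F$, we get $D_{t-1}\le\frac94F^2$. Summing by parts as in (5),

$$
\sum_{t>t_0}\langle\mathbf{g}_t,\mathbf{x}_t\rangle
\le\frac1\sigma\Big[\sqrt{t_0}\,D_{t_0}+\sum_{t>t_0}\big(\sqrt t-\sqrt{t-1}\big)D_{t-1}\Big]
\le\frac94M.
$$

Now expand $\sum_{t>t_0}\langle\mathbf{g}_t,\tilde{\mathbf{x}}_t-\mathbf{x}_t\rangle$ by pairs, as in (3). Omitting the first $t_0$ views only replaces some terms in the brackets by zero, so each bracket still has absolute value at most $\eta_i$. It now vanishes unless $t_0<t<i+\kappa$, which forces $i>4\kappa$. This sum is therefore at most

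$$
\kappa L^2\sum_{i=4\kappa+1}^T\eta_i\le2\kappa L^2\sigma\big(\sqrt T-2\sqrt\kappa\big)=M-2a.
$$

The three contributions total at most $\frac{13}4M+3a<4M$. $\square$
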